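# A Complete Logic of Excuses: Multi-Agent Dominance Oughts under Varying Information and Options

Claude

*Autonomous unpublished manuscript*

**Abstract.** To assess an excuse, one asks what an agent ought to have done had she known more, or had she been confined to fewer options. This paper adds such conditional obligations, objective and subjective, to Ramírez Abarca's logic of responsibility IEAUST. A supposition may restrict the agent's circumstances (settled facts and the other agents' choices) and, separately, her own options. For two or more agents and finite-choice models with one value function, I show that finitely many schemata axiomatize the valid formulas, that satisfiable formulas have models of exponential size, and that satisfiability is NEXPTIME-complete. Two transitivity laws account for the interaction between obligations under different information, and no schema relates the obligations of different agents. If restrictions on options are removed from the language, no finite set of schemata suffices. The completeness proof rests on a representation theorem for Pareto dominance over variable sets of criteria.

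## 1 Introduction

Showing that someone caused a harm rarely ends a discussion of her responsibility. What usually comes next is an excuse.

Suppose that you sit on a board of inquiry into a ferry accident. The captain took the northern channel and hit a barge. She pleads that she did not know that the barge was turning, and that she had been ordered to stay out of the southern channel. To weigh the first plea, you must decide whether the missing information would have changed what she ought to do. To weigh the second, you must decide whether her action was acceptable among the options that remained. Both questions concern obligations under a supposition, and all your answers must fit a single evaluation of the outcomes.

Ramírez Abarca's *intentional epistemic act-utilitarian stit theory* (IEAUST) [13] judges an agent from two standpoints. Her *objective* obligations depend on the moment she is at, and her *subjective* obligations depend on all the moments she considers possible. His proof system $\Lambda_R$ links the two by one schema,

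$$\odot^{\mathcal S}_\alpha\varphi\to\neg\odot_\alpha\neg\varphi. \tag{ConSO}$$

He asks whether $\Lambda_R$ is complete, and whether the logic is decidable and at what cost. Behind these problems lies a more general one: *which laws does dominance act utilitarianism impose on obligations as the standpoint varies?*

The goal of this paper is to answer that question for the standpoints described in Section 2. For at least two agents and finite-choice models, the answer has three parts.

- **Axiomatization.** Each standpoint obeys the laws of preferential reasoning, and two transitivity laws connect different standpoints. The resulting system is complete.
- **Complexity.** The logic has the exponential model property and is NEXPTIME-complete. Its fragment without obligations is already that hard.
- **The role of options.** If only information may vary, the logic has no finite axiomatization.

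The paper is organized as follows.

- Section 2 describes the standpoints from which an agent can be judged.
- Section 3 introduces the logic and uses it to formalize excuses.
- Section 4 presents the proof system and the results, which are proved in Appendix A.

## 2 Standpoints for Judging an Agent

Since Aristotle (*Nicomachean Ethics* III.1), ignorance and force have been the two standard grounds of excuse. To model them, I take a *standpoint* to have three constituents.

1. A ***sense***, objective or subjective. In the objective sense one compares the actions available at the actual moment. In the subjective sense one compares what the agent can knowingly do, across the moments that she cannot tell apart.
2. A set of ***circumstances***. A circumstance is a moment together with a choice by each of the other agents. Supposing that the agent had more information discards some circumstances.
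3. A set of ***options***. Supposing that the agent was under a constraint discards some of her alternatives.

From a given standpoint, the agent ought to see to it that $\varphi$ iff $\varphi$ is guaranteed by every remaining option that no remaining option dominates over the remaining circumstances.

The idea comes from Horty's conditional dominance ought [6] and his work on epistemic oughts [7]. In [6] the condition may be an arbitrary proposition, and conditional dominance can then fail to be transitive (see also [15]). Here circumstances and options are restricted separately, which preserves transitivity. All results below concern suppositions of this form.

## 3 A Logic of Excuses

### 3.1 Syntax & Semantics

It is convenient to take a comparative operator as primitive and to define the conditional ought from it.

**Definition 3.1 (Syntax).** Fix a finite non-empty set $Ags$ of agents and a countably infinite set of atoms. The language $\mathcal L_E$ is given by

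$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box\varphi\mid[\alpha]\varphi\mid K_\alpha\varphi\mid I_\alpha\varphi\mid\varphi\lhd^e_{\alpha,\psi}\varphi .$$

Here $e\in\{\mathcal O,\mathcal S\}$ is a sense, and $\psi$ is an *$\alpha$-condition*: a Boolean combination of formulas $\Box\theta$ and $[\beta]\theta$ with $\beta\ne\alpha$ and $\theta\in\mathcal L_E$. I let $\top$ abbreviate $\Box p\vee\neg\Box p$, so that $\top$ is a condition.

The operators $\Box$, $[\alpha]$, $K_\alpha$ and $I_\alpha$ express historical necessity, agency, knowledge and intention. The formula $\varphi\lhd^e_{\alpha,\psi}\chi$ says that, given $\psi$, every option of $\alpha$ that risks $\varphi$ is dominated by one that guarantees $\chi$. I use the abbreviations

$$B^{\mathcal O}_\alpha=[\alpha],\qquad U^{\mathcal O}_\alpha=\Box,\qquad B^{\mathcal S}_\alpha=K_\alpha,\qquad U^{\mathcal S}_\alpha=\Box K_\alpha .$$

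The models are the finite-choice *kiobt*-models of [13].

**Definition 3.2 (Models).** A *model* consists of the following.

- A non-empty set of *moments*, strictly partially ordered without backward branching. *Histories* are maximal chains, $H_m$ is the set of histories through $m$, and an *index* is a pair $\langle m,h\rangle$ with $h\in H_m$.
- For each $\alpha$ and $m$, a finite partition $\mathbf{Choice}^m_\alpha$ of $H_m$ into *actions*. Histories that share a moment later than $m$ lie in the same action (NC). Any selection of one action per agent has non-empty intersection (IA). $\mathbf{State}^m_\alpha$ consists of the intersections, within $H_m$, of one action for each agent other than $\alpha$.
- For each $\alpha$, an equivalence relation $\sim_\alpha$ on indices. Each class is a union of sets $\{m\}\times L$ with $L\in\mathbf{Choice}^m_\alpha$ (OAC). If some class has indices at both $m$ and $m'$, written $m\sim_\alpha m'$, then every class with an index at $m$ has one at $m'$ (Unif-H). The *ex ante information set* at $m$ consists of all indices at moments $m'\sim_\alpha m$.
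- For each $\alpha$, a topology on each of her ex ante information sets, in which any two non-empty open sets intersect.
- One function $\mathbf{Value}$ from histories to real numbers, and a valuation that assigns a set of indices to each atom.

Fix $\alpha$ and $m$. Options and circumstances are the following sets of indices.

| Sense | Options | Circumstances |
|---|---|---|
| $\mathcal O$ | $\{m\}\times L$, for $L\in\mathbf{Choice}^m_\alpha$ | $\{m\}\times S$, for $S\in\mathbf{State}^m_\alpha$ |
| $\mathcal S$ | the $\sim_\alpha$-classes with an index at $m$ | $\{m'\}\times S$, for $m'\sim_\alpha m$ and $S\in\mathbf{State}^{m'}_\alpha$ |

By the frame conditions, there are finitely many $e$-options, and each of them meets every $e$-circumstance. For a set $X$ of $e$-circumstances, write $E\preceq_X E'$ iff, for every $C\in X$, each value in $E\cap C$ is at most each value in $E'\cap C$. Write $E\prec_X E'$ iff $E\preceq_X E'$ and not $E'\preceq_X E$.

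**Definition 3.3 (Evaluation rules).** Let $\|\varphi\|$ be the set of indices where $\varphi$ holds. Atoms and connectives are evaluated as usual. At $\langle m,h\rangle$:

- $\Box\varphi$, $[\alpha]\varphi$ and $K_\alpha\varphi$ hold iff $\varphi$ holds throughout, respectively, the moment, $\alpha$'s current action, and the current $\sim_\alpha$-class.
- $I_\alpha\varphi$ holds iff $\|\varphi\|$ includes a non-empty open set of $\alpha$'s current topology. (Non-emptiness is implicit in [13].)
- $\varphi\lhd^e_{\alpha,\psi}\chi$ holds iff for every $e$-option $E$ that meets $\|\varphi\|$ there is an $e$-option $E'\subseteq\|\chi\|$ with $E\prec_X E'$, where $X$ is the set of $e$-circumstances included in $\|\psi\|$.

Observe that an $\alpha$-condition has a constant truth value on each of $\alpha$'s circumstances.

### 3.2 Formalization of Excuses

The *conditional ought*, given the information $\psi$ and the constraint $\chi$, is

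$$\odot^e_\alpha(\varphi\mid\psi;\chi):=(B^e_\alpha\chi\wedge\neg\varphi)\lhd^e_{\alpha,\psi}\chi .$$

This has the meaning described in Section 2. I omit $\chi$ when it is $\top$. The operators $\odot_\alpha\varphi$ and $\odot^{\mathcal S}_\alpha\varphi$ of IEAUST are $\odot^{\mathcal O}_\alpha(\varphi\mid\top)$ and $\odot^{\mathcal S}_\alpha(\varphi\mid\top)$. Conversely, $\varphi\lhd^e_{\alpha,\psi}\chi$ is equivalent to $\odot^e_\alpha(\neg\varphi\mid\psi;\ \neg B^e_\alpha\neg\varphi\vee B^e_\alpha\chi)$, so either operator could be primitive.

Table 1 proposes three deontic contexts for a harm $\varphi$. Each can be conjoined with the formulas of [13] for causal, informational or motivational responsibility.

| Context | Formula |
|---|---|
| Excused by ignorance of $\psi$ | $\psi\wedge\neg\odot^{\mathcal S}_\alpha\neg\varphi\wedge\odot^{\mathcal S}_\alpha(\neg\varphi\mid\psi)$ |
| Excused if bound to $\chi$ | $K_\alpha\chi\wedge\odot^{\mathcal S}_\alpha\neg\varphi\wedge\neg\odot^{\mathcal S}_\alpha(\neg\varphi\mid\top;\chi)$ |
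| Forbidden even granting the aim $\chi$ | $K_\alpha\chi\wedge I_\alpha[\alpha]\chi\wedge\odot^{\mathcal S}_\alpha(\neg\varphi\mid\top;\chi)$ |

*Table 1: Deontic contexts for excuses.*

Obligations under different information constrain one another. In particular, obligations along a chain of information states can be fulfilled together. For every $k$, the following is valid:

$$\bigwedge_{i<k}U^e_\alpha(\psi_i\to\psi_{i+1})\wedge\bigwedge_{i\le k}\odot^e_\alpha(\varphi_i\mid\psi_i)\ \to\ \Diamond B^e_\alpha\bigwedge_{i\le k}\varphi_i. \tag{Con$_k$}$$

## 4 Axiomatization

**Definition 4.1 (Proof system).** The system $\Lambda_E$ has the rules *Modus Ponens* and Necessitation for $\Box,[\alpha],K_\alpha,I_\alpha$. Its axioms are the schemata of Table 2 together with the non-deontic axioms of $\Lambda_R$, namely:

- the classical tautologies, **S5** for $\Box,[\alpha],K_\alpha$, and **KD** for $I_\alpha$;
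- $\Box\varphi\to[\alpha]\varphi$, and $\bigwedge_i\Diamond[\alpha_i]\varphi_i\to\Diamond\bigwedge_i[\alpha_i]\varphi_i$ for distinct $\alpha_i$;
- $K_\alpha\varphi\to[\alpha]\varphi$ and $\Diamond K_\alpha\varphi\to K_\alpha\Diamond\varphi$;
- $\Box K_\alpha\varphi\to I_\alpha\varphi$ and $I_\alpha\varphi\to\Box K_\alpha I_\alpha\varphi$.

| Name | Schema |
|---|---|
| (Nil) | $(\varphi\lhd^e_\psi\bot)\leftrightarrow U^e\neg\varphi$ |
| (Mon) | $U^e(\varphi'\to\neg B^e\neg\varphi)\wedge U^e(B^e\chi\to\chi')\wedge U^e(\psi\leftrightarrow\psi')\wedge(\varphi\lhd^e_\psi\chi)\to(\varphi'\lhd^e_{\psi'}\chi')$ |
| (Or) | $(\varphi\lhd^e_\psi\chi)\wedge(\varphi'\lhd^e_\psi\chi)\to((\varphi\vee\varphi')\lhd^e_\psi\chi)$ |
| (Wf) | $(\varphi\lhd^e_\psi(\varphi\vee\chi))\to(\varphi\lhd^e_\psi\chi)$ |
| (Int) | $(\varphi\lhd^e_\psi\chi)\to U^e(\varphi\lhd^e_\psi\chi)$ |
| (Vac) | $U^e\neg\psi\wedge(\varphi\lhd^e_\psi\chi)\to U^e\neg\varphi$ |
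| (Cut) | $U^e(\psi\to\psi')\wedge(\varphi\lhd^e_\psi(\theta\vee\chi))\wedge(\theta\lhd^{e'}_{\psi'}\chi)\to(\varphi\lhd^e_\psi\chi)$ |
| (Tr) | $U^e(\psi\to\psi')\wedge(\varphi\lhd^{e'}_{\psi'}\theta)\wedge(\theta\lhd^e_\psi\chi)\to(\varphi\lhd^e_\psi\chi)$ |

*Table 2: Deontic schemata. The agent is the same throughout and is omitted. In (Cut) and (Tr), $(e,e')\ne(\mathcal S,\mathcal O)$.*

Only the last two schemata relate different information states. They say that an improvement under more information can be followed, or preceded, by an improvement under less.

For example, they yield (ConSO). From $\odot^{\mathcal S}_\alpha\varphi$, (Wf) gives $\neg\varphi\lhd^{\mathcal S}_\top\varphi$. If also $\varphi\lhd^{\mathcal O}_\top\top$, then (Tr) and (Or) give $\top\lhd^{\mathcal O}_\top\top$, which contradicts (Wf) and (Nil).

**Proposition 4.2 (Soundness).** Every theorem of $\Lambda_E$ is valid, and so is every instance of (Con$_k$).

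The main result is the following.

**Theorem 4.3 (Completeness & complexity).** Let $|Ags|\ge2$. With respect to finite-choice models with one value function:

1. every valid formula of $\mathcal L_E$ is a theorem of $\Lambda_E$;
2. every satisfiable $\varphi$ has a finite model of size $2^{\mathrm{poly}(|\varphi|+|Ags|)}$;
3. satisfiability is NEXPTIME-complete.

Thus, although all agents are judged by the same value function, no schema relating their obligations is needed.

The core of the proof is a combinatorial result. Let $T$ and $R$ be finite non-empty sets, whose members I call *points* and *rows*. A *table* consists of a finite set $\Omega$ of *columns*, a surjection $f:\Omega\to T$, and a function $v:\Omega\times R\times\{0,1\}\to\mathbb Z$. So a point may have several copies, and each row carries two criteria.

For $X\subseteq R$, write $x\le_X y$ iff $v(x,r,s)\le v(y,r,s)$ for all $r\in X$ and $s\in\{0,1\}$. Let $<_X$ be the strict part of $\le_X$. For $A\subseteq T$, put

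$$d^*_X(A)=\{t\in T:\text{for every }x\in f^{-1}(t)\text{ there is }y\in f^{-1}(A)\text{ with }x<_X y\}.$$

**Theorem 4.4 (Representation).** Let $\mathcal X$ be a family of non-empty subsets of $R$, with an operator $d_X:2^T\to2^T$ for each $X\in\mathcal X$. Some table has $d^*_X=d_X$ for all $X\in\mathcal X$ iff the following hold for all $X\subseteq Y$ in $\mathcal X$, all $A\subseteq T$ and all $t\in T$:

- (D1) $d_X$ is monotone and $d_X(\emptyset)=\emptyset$;
- (D2) if $t\in d_X(A\cup\{t\})$, then $t\in d_X(A)$;
- (D3) $d_X(A\cup d_Y(A))\subseteq d_X(A)$;
- (D4) $d_Y(d_X(A))\subseteq d_X(A)$.

For a single agent I obtain a restricted version of Theorem 4.3. As a by-product, the construction also answers the completeness question of [13].

**Proposition 4.5 (One agent, and the original system).**

1. If $|Ags|=1$, Theorem 4.3 holds for the formulas in which every objective comparative has $\top$ as its right argument. These include all formulas of IEAUST.
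2. For every $Ags$, the system $\Lambda_R$ of [13] is complete with respect to finite models with one value function.

Finally, restrictions on options are essential to the finite axiomatization. Let $\mathcal L^-$ be the language that has the operators $\odot^e_\alpha(\varphi\mid\psi)$ in place of the comparatives.

**Theorem 4.6 (Information alone).** Let $|Ags|\ge2$. No finite set of $\mathcal L^-$-schemata, with metavariables for formulas and conditions, axiomatizes the valid formulas of $\mathcal L^-$ under *Modus Ponens* and Necessitation.

## 5 Conclusion

This paper determined the laws of objective and subjective dominance oughts under separate restrictions on circumstances and options, for finite-choice models with at least two agents.

The closest earlier results concern unconditional oughts. Murakami [11] axiomatized the objective dominance ought and proved it decidable, and Lyon and van Berkel [9] gave proof-search procedures for it. Ramírez Abarca and Broersen [14] axiomatized objective and subjective oughts over models with two independent value functions, and [13] added intentions. Parker, Grandi and Lorini [12] relate excuses to undominated strategies. I know of no earlier complete system for conditional dominance oughts with varying information.

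For a single standpoint, the schemata are a form of preferential logic [2, 8], in the comparative format studied by Halpern [5]. Likewise, Theorem 4.4 for a single set $X$ is a variant of the representation theorems in [1, 8]. What is new is the simultaneous representation for all $X\in\mathcal X$. Its proof borrows the move-to-front idea of latest appearance records [4]. The selection of finitely many moments in Appendix A.3 follows the usual method for products with **S5** [3].

Problems left open include the full language for one agent, Horty's arbitrary conditions, and operators that compare alternatives with the action actually performed.

## Appendix A. Metalogic Results

### A.1 Soundness

**Lemma A.1.** Fix an agent and a moment.

(a) Let $X\subseteq Y$ be sets of $e$-circumstances, and let $E,E',E''$ be $e$-options. If $E\prec_X E'\preceq_Y E''$ or $E\preceq_Y E'\prec_X E''$, then $E\prec_X E''$.

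(b) Let $X$ be a set of $\mathcal O$-circumstances and $Y\supseteq X$ a set of $\mathcal S$-circumstances. If $E\preceq_Y E'$ for $\mathcal S$-options $E,E'$, then $L\preceq_X L'$ for all $\mathcal O$-options $L\subseteq E$ and $L'\subseteq E'$.

*Proof.* Every option meets every circumstance, so $\preceq_X$ is transitive. It also includes $\preceq_Y$. Hence $E\preceq_X E''$ in (a), and $E''\preceq_X E$ would contradict the strict step. Part (b) is immediate from the definition. ∎

*Proof of Proposition 4.2.* The non-deontic axioms are valid by [13]. (Nil), (Mon), (Or) and (Int) follow directly from Definition 3.3, since $B^e$ ranges over the current option and $U^e$ over all options. (Vac) holds because $\prec_\emptyset$ is empty.

For (Wf), an option that meets $\|\varphi\|$ is dominated by one that either guarantees $\chi$ or again meets $\|\varphi\|$. Since $\prec_X$ is a finite strict order, repetition leads to a dominating option that guarantees $\chi$.

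For (Cut) and (Tr), let $X\subseteq Y$ be the sets of circumstances given by $\psi$ and $\psi'$. A premise $\eta\lhd^{e'}_{\psi'}\eta'$ gives, for each $e$-option $E$ that meets $\|\eta\|$, an $e$-option $E'\subseteq\|\eta'\|$ with $E\preceq_X E'$. When $e\neq e'$, this uses Lemma A.1(b). Now (Tr) follows from Lemma A.1(a). So does (Cut), because an option that guarantees $\theta\vee\chi$ either guarantees $\chi$ or meets $\|\theta\|$.

For (Con$_k$), let $X_1\subseteq\dots\subseteq X_k$ be the relevant sets. Suppose that $E$ is undominated on each of $X_1,\dots,X_{i-1}$. If it is dominated on $X_i$, replace it by a dominating option that is undominated on $X_i$. By Lemma A.1(a), the new option is still undominated on the earlier sets. After $k$ steps one has an option that guarantees every $\varphi_i$. ∎

### A.2 Representation

The operators $d^*_X$ of a table clearly satisfy (D1). They satisfy (D2)–(D4) by the arguments just given for (Wf), (Cut) and (Tr). For the converse, assume (D1)–(D4).

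Let $\mathcal Z$ consist of $R$ and all non-empty intersections of members of $\mathcal X$. For $Z\in\mathcal Z$, call $D\subseteq T$ *$Z$-closed* if $d_Y(D)\subseteq D$ for every $Y\in\mathcal X$ with $Y\supseteq Z$. The sets $\emptyset$ and $T$ are $Z$-closed, and a $Z$-closed set is $Z'$-closed whenever $Z\subseteq Z'$.

The least $Z$-closed superset $\mathrm{cl}_Z(A)$ of $A$ is reached by finitely many steps $D\mapsto D\cup d_Y(D)$ with $Y\supseteq Z$. Hence (D1) and (D3) give

$$d_X(\mathrm{cl}_X(A))=d_X(A)\qquad\text{for }X\in\mathcal X. \tag{1}$$

A *$Z$-ladder* is a chain $\emptyset=D_0\subsetneq\dots\subsetneq D_g=T$ of $Z$-closed sets such that, if $Z\in\mathcal X$, then $d_Z(D_i)\subseteq D_{i-1}$ for all $i\ge1$. The *rank* $\rho(t)\in\{1,\dots,|T|\}$ of a point is the least $i$ with $t\in D_i$. By (D1), if $X\supseteq Z$ and $t\in d_X(A)$, then $A\neq\emptyset$ and

$$\rho(t)\le\max\rho(A),\quad\text{with strict inequality if }X=Z. \tag{2}$$

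**Lemma A.2.**

(a) Every chain of $Z$-closed sets extends to a $Z$-ladder.

(b) For $X\in\mathcal X$ and $A\subseteq T$, there is an $X$-ladder in which $d_X(A)$ and $\mathrm{cl}_X(A)$ are equal or consecutive members.

*Proof.* (a) Extend the chain to a maximal chain of $Z$-closed sets. Suppose that $Z\in\mathcal X$, that $D\subsetneq D'$ are consecutive, and that $t\in d_Z(D')\setminus D$. Then $t\in D'$, and maximality gives $\mathrm{cl}_Z(D\cup\{t\})=D'$. By (1), $t\in d_Z(D\cup\{t\})$. By (D2), $t\in d_Z(D)\subseteq D$, a contradiction.

(b) The set $d_X(A)$ is $X$-closed by (D4), and it is included in $\mathrm{cl}_X(A)$. Extend these two sets to a ladder, and delete the members strictly between them. By (1), the result is still a ladder. ∎

A *record* is a non-empty sequence $\sigma=(Z_1,\dots,Z_l)$ in $\mathcal Z$ with $Z_1\subsetneq\dots\subsetneq Z_l$. It is *total* if $Z_l=R$. Put $Z_0=\emptyset$ and $\sigma|j=(Z_1,\dots,Z_j)$. Theorem 4.4 follows from the next lemma by listing all subsets of $T$.

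**Lemma A.3.** Let $A^1,\dots,A^q$ be a non-empty list of subsets of $T$, and let $c$ be the number of total records. There is a table with $q\,c\,|T|$ columns such that, for all $X\in\mathcal X$:

(a) $d_X(A)\subseteq d^*_X(A)$ for every $A\subseteq T$;

(b) $d^*_X(A^i)\subseteq d_X(A^i)$ for every $i\le q$.

*Proof.* For each $i\le q$ and each record $\sigma=(Z_1,\dots,Z_l)$, choose a $Z_l$-ladder, with rank function $\rho_{i,\sigma}$, by induction on $l$. If $\sigma=(X)$ with $X\in\mathcal X$, use Lemma A.2(b) for $A^i$. Otherwise use Lemma A.2(a), extending the ladder for $i$ and $\sigma|(l-1)$ when $l>1$. Since later ladders refine earlier ones,

$$\rho_{i,\sigma|k}(t)\le\rho_{i,\sigma|k}(t')\ \text{ implies }\ \rho_{i,\sigma|j}(t)\le\rho_{i,\sigma|j}(t')\quad\text{for }j\le k. \tag{3}$$

The columns are the triples $x=(i,\sigma,t)$ with $\sigma$ total, and $f(x)=t$. For $r\in Z_j\setminus Z_{j-1}$, put

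$$p_\sigma(r)=|Z_{j-1}|+|Z_j|,\qquad u(x,r)=\rho_{i,\sigma|j}(t)-|T|\,p_\sigma(r),\qquad v(x,r,s)=u(x,r)+(-1)^s\lambda i,$$

where the integer $\lambda$ exceeds every difference between values of $u$. A strictly smaller $p_\sigma(r)$ gives a strictly larger $u$, whatever the ranks. Columns with different $i$ are incomparable on every row.

(a) Let $t\in d_X(A)$ and $x=(i,\sigma,t)$. Let $k\ge0$ be greatest with $Z_k\subseteq X$. Let $\sigma'$ list the distinct non-empty sets among

$$Z_1\cap X,\ \dots,\ Z_l\cap X,\ R .$$

This is a total record that begins with $Z_1,\dots,Z_k$. Choose $t'\in A$ of greatest $\rho_{i,\sigma|k}$-rank, or any $t'\in A$ if $k=0$. Put $y=(i,\sigma',t')$, and consider a row $r\in X$ with $r\in Z_j\setminus Z_{j-1}$.

- If $j>k$, then $Z_j\not\subseteq X$. So $p_{\sigma'}(r)=|Z_{j-1}\cap X|+|Z_j\cap X|<p_\sigma(r)$, and $u(x,r)<u(y,r)$.
- If $j\le k$, then $\sigma'|j=\sigma|j$, and (2) and (3) give $u(x,r)\le u(y,r)$. By (2), this is strict if $j=k$ and $X=Z_k$.

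Either $X=Z_k$ or some row falls under the first case. Hence $x<_X y$.

(b) Let $t\notin d_X(A^i)$. Put $x=(i,\sigma,t)$, where $\sigma=(X,R)$, or $\sigma=(R)$ if $X=R$. Suppose that $x<_X y$, where $y=(i',\sigma',t')$ and $t'\in A^i$. Then $i'=i$, and $p_{\sigma'}(r)\le|X|$ for every $r\in X$.

Let $Z'_j$ be the first member of $\sigma'$ that includes $X$, and take $r\in X\setminus Z'_{j-1}$. Then $|Z'_{j-1}|+|Z'_j|\le|X|$, which forces $j=1$ and $Z'_1=X$. Thus $x<_X y$ means that $\rho_{i,(X)}(t)<\rho_{i,(X)}(t')$. But $t\notin d_X(A^i)$ and $t'\in\mathrm{cl}_X(A^i)$, and these sets are equal or consecutive in that ladder. This is a contradiction. ∎

### A.3 Completeness

Let $|Ags|\ge2$, and let $\varphi_0$ be $\Lambda_E$-consistent. I first select finitely many moments from the canonical structure. I then build a table for each information set, and finally merge all the tables into one value function.

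**The canonical structure.** On the maximal consistent sets (MCSs), let $\equiv_\Box$, $\equiv_\alpha$ and $\approx_\alpha$ be the canonical relations for $\Box$, $[\alpha]$ and $K_\alpha$. The non-deontic axioms have the following standard consequences.

- (C1) These are equivalence relations, and $\equiv_\alpha$ is included in both $\equiv_\Box$ and $\approx_\alpha$.
- (C2) Given MCSs $w_\alpha$, for $\alpha\in Ags$, in one $\equiv_\Box$-class, some $w$ has $w\equiv_\alpha w_\alpha$ for all $\alpha$.
- (C3) The relations $\equiv_\Box$ and $\approx_\alpha$ commute. Their composition is the canonical relation for $\Box K_\alpha$, and I call its classes *$\alpha$-regions*. Within a region, every $\approx_\alpha$-class meets every $\equiv_\Box$-class.
- (C4) All members of an $\alpha$-region $Q$ have the same set $J_Q$ of canonical $I_\alpha$-successors, and $\emptyset\ne J_Q\subseteq Q$.

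A formula *holds on* a set of MCSs if it belongs to all of them. By (Int), objective comparatives are constant on $\equiv_\Box$-classes, and $\alpha$'s subjective comparatives are constant on $\alpha$-regions.

Let $\Sigma$ be the set of subformulas of $\varphi_0$, including conditions and their subformulas. Let $\Sigma^+$ add $[\alpha]\theta$, $[\alpha]\neg\theta$, $K_\alpha\theta$ and $K_\alpha\neg\theta$ for all $\theta\in\Sigma$ and all $\alpha$. The *type* of an MCS $w$ is $a=w\cap\Sigma^+$. Write $\hat a$ for the conjunction of the members of $a$ and the negations of the other members of $\Sigma^+$.

The *$[\alpha]$-part* and the *$K_\alpha$-part* of a type consist of its formulas that begin with the respective operator. The relation $\approx_\alpha$ preserves the $K_\alpha$-part, and $\equiv_\alpha$ preserves both parts.

**Nodes and blocks.** Let $\ell_0$ be the modal depth of $\varphi_0$, where a comparative counts as a modal operator in all three arguments. I construct a finite set of *nodes*. Each node $n$ has a level and carries an $\equiv_\Box$-class $\mu(n)$. Start with one node of level $0$, whose class has a member containing $\varphi_0$.

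For $\ell=0,\dots,\ell_0-1$, do the following for each node $n$ of level $\ell$ and each $\alpha$ for which $n$ is not yet in an $\alpha$-block. Let $Q$ be the $\alpha$-region that includes $\mu(n)$. Select $\mu(n)$ and, for each type realized in $Q$, one $\equiv_\Box$-class in $Q$ that realizes it. For each selected class, create *two* new nodes of level $\ell+1$ that carry it. These nodes and $n$ form a *full $\alpha$-block* with region $Q$.

At the end, a node of level $\ell_0$ that lacks an $\alpha$-block forms a *trivial $\alpha$-block* by itself. If $n$ has level $\ell<\ell_0$, then all its blocks are full, and their nodes have level at most $\ell+1$.

Fix an $\alpha$-block. Its set $T$ of points consists of the pairs $(n,a)$, where $n$ is in the block and $a$ is realized in $\mu(n)$. The row $r_\alpha(n,a)$ of a point consists of $n$ and the set of $\alpha$-conditions in $a\cap\Sigma$. Let $R$ be the set of these rows, and let $T_n$ and $R_n$ be the points and rows at $n$. A trivial block gets the table with $\Omega=T$, $f$ the identity, and $v=0$.

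**The operators of a full block.** For an $\alpha$-condition $\psi\in\Sigma$, let $X_\psi$ be the set of rows that contain $\psi$. The family $\mathcal X$ consists of the non-empty sets $X_\psi$, called *subjective*, and the non-empty sets $X_\psi\cap R_n$, called *objective at $n$*.

Every class carried in the block is carried by at least two nodes, so no subjective set is included in an objective one. Moreover,

$$\begin{aligned}X_\psi\subseteq X_{\psi'}&\ \text{ iff }\ \Box K_\alpha(\psi\to\psi')\text{ holds on }Q,\\ X_\psi\cap R_n\subseteq X_{\psi'}&\ \text{ iff }\ \Box(\psi\to\psi')\text{ holds on }\mu(n).\end{aligned} \tag{4}$$

For $A\subseteq T$, define the formulas

$$A_n=\bigvee\{\hat a:(n,a)\in A\},\qquad A_\forall=\bigwedge\{\neg\hat a:(n',a)\in T\setminus A\text{ for some }n'\}.$$

An MCS in $Q$ contains $A_\forall$ iff all points with its type lie in $A$. In particular, $A_\forall\to A_n$ holds on $\mu(n)$. Omitting the subscript $\alpha$, define:

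- for subjective $X=X_\psi$,
$$d_X(A)=\{(n,a)\in T:\hat a\lhd^{\mathcal S}_\psi A_\forall\text{ holds on }Q\};$$
- for objective $X=X_\psi\cap R_n$, $d_X(A)=\emptyset$ if $A\cap T_n=\emptyset$, and otherwise
$$d_X(A)=(T\setminus T_n)\cup\{(n,a)\in T_n:\hat a\lhd^{\mathcal O}_\psi A_n\text{ holds on }\mu(n)\}.$$

By (4) and (Mon), the choice of $\psi$ does not matter. In the objective case, $d_X(A)$ depends only on $A\cap T_n$. By (Nil), the stated criterion for points of $T_n$ remains correct when $A\cap T_n=\emptyset$.

**Lemma A.4.** These operators satisfy (D1)–(D4).

*Proof.* I use (Mon) freely to strengthen left arguments and weaken right ones. I use (Or), and (Nil) for the empty case, to collect left arguments into a disjunction. First observe:

$(*)$ If $Y$ is subjective and $d_Y(A)\ne\emptyset$, then $A$ meets every $T_n$.

Indeed, by (Mon) and (Nil), $K_\alpha A_\forall$ belongs to some MCS in $Q$. By (C3), $A_\forall$ then belongs to some MCS in $\mu(n)$.

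(D1) follows from (Mon) and $(*)$.

For (D2), let $t=(n,a)$. The formula $(A\cup\{t\})_\forall$ implies $\hat a\vee A_\forall$, and $(A\cup\{t\})_n$ implies $\hat a\vee A_n$. So (Wf) applies when $X$ is subjective or objective at $n$. If $X$ is objective at another node, adding $t$ to $A$ does not change $d_X(A)$.

For (D3) and (D4), let $X\subseteq Y$ be given by $\psi$ and $\psi'$, and let $e'$ be the sense of $Y$. By (4), the first premise of (Cut) and (Tr) holds. Put $D=d_Y(A)$ and $N=d_X(A)$. One may assume $D\neq\emptyset$ for (D3), and $N\ne\emptyset$ for (D4).

*Case 1: $X$ is subjective.* Then so is $Y$.

For (D3), let $\delta$ be the disjunction of the formulas $\hat a$ for the points of $D$. On $Q$, we have $\delta\lhd^{\mathcal S}_{\psi'}A_\forall$ and $(A\cup D)_\forall\to\delta\vee A_\forall$. By (Cut), $\hat a\lhd^{\mathcal S}_\psi(A\cup D)_\forall$ therefore implies $\hat a\lhd^{\mathcal S}_\psi A_\forall$.

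For (D4), on $Q$ the formula $N_\forall$ implies the corresponding disjunction for $N$, so $N_\forall\lhd^{\mathcal S}_\psi A_\forall$. By (Tr), $\hat a\lhd^{\mathcal S}_{\psi'}N_\forall$ implies $\hat a\lhd^{\mathcal S}_\psi A_\forall$.

*Case 2: $X$ is objective at $n$.* Then $Y$ is subjective or objective at $n$. By $(*)$ and the definition, each of $D\ne\emptyset$ and $N\ne\emptyset$ implies that $A$ meets $T_n$. So $T\setminus T_n\subseteq d_X(A)$, and only points $(n,a)$ need checking. Argue on $\mu(n)$.

For (D3), put $\chi=A_n\vee A_\forall$, which is equivalent to $A_n$ there. For either value of $e'$ we have $D_n\lhd^{e'}_{\psi'}\chi$. If $(n,a)\in d_X(A\cup D)$, then $\hat a\lhd^{\mathcal O}_\psi(D_n\vee\chi)$. So (Cut) gives $\hat a\lhd^{\mathcal O}_\psi\chi$, and hence $\hat a\lhd^{\mathcal O}_\psi A_n$.

For (D4), if $(n,a)\in d_Y(N)$, then $\hat a\lhd^{e'}_{\psi'}\theta$, where $\theta$ is $N_n$ or $N_\forall$. In both cases $\theta$ implies $N_n$, so $\theta\lhd^{\mathcal O}_\psi A_n$. Now (Tr) gives $\hat a\lhd^{\mathcal O}_\psi A_n$. ∎

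Give each full block the table of Lemma A.3 for the list of all sets

$$A^\chi=\{(n',a)\in T:K_\alpha\chi\in a\},\qquad A^{\chi,n}=(T\setminus T_n)\cup\{(n,a)\in T_n:[\alpha]\chi\in a\},$$

where $\chi\in\Sigma$ and $n$ is in the block.

**The model.** In any $\alpha$-block, a column $x$ with $f(x)=(n',a')$ *admits* a point $(n,a)$ iff $a$ and $a'$ have the same $K_\alpha$-part and, in case $n=n'$, also the same $[\alpha]$-part. Every point is admitted by some column, since $f$ is onto. Every column admits a point at each node of its block, by (C3).

A *play* at $n$ is a tuple $h=(n,a,(x_\alpha,c_\alpha)_{\alpha\in Ags})$. Here $a$ is realized in $\mu(n)$, each $x_\alpha$ is a column of $n$'s $\alpha$-block that admits $(n,a)$, and each $c_\alpha\in\{0,1,*\}$ is a *mode*. The model $\mathcal M$ is defined as follows.

- The moments are the nodes and the plays, and each node precedes exactly its own plays. Histories can thus be identified with plays. Terminal moments get trivial choices, singleton epistemic classes and trivial topologies. From now on I consider only indices at nodes.
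- Two plays at $n$ lie in the same action of $\alpha$ iff they agree on $x_\alpha$, on $c_\alpha$, and on the $[\alpha]$-part of their types.
- Two indices are $\sim_\alpha$-related iff their nodes share an $\alpha$-block and they agree on $x_\alpha$ and $c_\alpha$.
- On a full $\alpha$-block, the open sets are $\emptyset$, the whole set of indices, and the set of indices whose type is realized in $J_Q$. A trivial block has the trivial topology.
- An atom holds at a play iff it belongs to the play's type.

It remains to define $\mathbf{Value}$. The modes serve to keep the tables of different agents from interfering. For each $\alpha$ fix an agent $\alpha^+\ne\alpha$, and let $\kappa$ be an integer greater than twice the absolute value of every table entry. Put

$$\mathbf{Value}(h)=\kappa\cdot|\{\alpha:c_\alpha=*\}|+\begin{cases}v(x_\alpha,r_\alpha(n,a),c_{\alpha^+})&\text{if }\alpha\text{ is the only agent in mode }*,\\0&\text{if there is no such agent,}\end{cases}$$

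where $v$ comes from the table of $n$'s $\alpha$-block.

**Lemma A.5.** $\mathcal M$ is a finite model. Moreover, let $h$ be a play of type $a$ at a node of level below $\ell_0$, and let $\theta$ be a member of $\Sigma$ or the negation of one. Then $B^e_\alpha\theta\in a$ iff $\hat b$ implies $\theta$ for every type $b$ that occurs in the $e$-option of $\alpha$ containing $h$.

*Proof.* (NC) and (OAC) are immediate. (Unif-H) holds because a column admits a point at every node of its block, and the other agents' components can always be filled in. The ex ante information sets are therefore given by the blocks, and the condition on topologies is clear.

For (IA), take one action per agent at $n$. For each $\alpha$, choose $w_\alpha\in\mu(n)$ whose type occurs in $\alpha$'s action. By (C2), some type realized in $\mu(n)$ agrees with each $w_\alpha$ on the $[\alpha]$-part and the $K_\alpha$-part. With the chosen columns and modes, it forms a play in all these actions.

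In the last claim, the direction from left to right follows from $B^e_\alpha\theta\to\theta$. For the converse, let $h$ be at $n$ and let $w\in\mu(n)$ have type $a$.

If $[\alpha]\theta\notin w$, take $w'\equiv_\alpha w$ with $\theta\notin w'$. Its type is admitted at $n$ by $x_\alpha$ and has the same $[\alpha]$-part as $a$. So it occurs in the action.

If $K_\alpha\theta\notin w$, take $w'\approx_\alpha w$ with $\theta\notin w'$. Its type is realized at two nodes of the block. One of these is not the node of $f(x_\alpha)$, and there $x_\alpha$ admits it. So it occurs in the class. ∎

Each option of $\alpha$ has a column and a mode. Each circumstance of $\alpha$ has a row, since it fixes the node and the $[\beta]$-parts for all $\beta\ne\alpha$.

**Lemma A.6.** In a full $\alpha$-block, let $X\in\mathcal X$ have sense $e$, and let $\bar X$ be the set of circumstances whose row lies in $X$. Let $E,E'$ be $e$-options, at the node of $X$ if $e=\mathcal O$, with columns $x,y$.

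(a) If $E'$ has mode $*$ and $E$ does not, then $E\prec_{\bar X}E'$.

(b) If both have mode $*$, then $E\preceq_{\bar X}E'$ iff $x\le_X y$.

*Proof.* Part (a) follows from the choice of $\kappa$. For (b), consider a circumstance with row $r$. If another agent has mode $*$ in it, both options have the same constant value there. Otherwise their values are $\kappa+v(x,r,s)$ and $\kappa+v(y,r,s)$, where $s=c_{\alpha^+}$. Every pair $(r,s)\in X\times\{0,1\}$ arises from a circumstance of this second kind. ∎

**Lemma A.7 (Truth lemma).** Let $\theta\in\Sigma$, and let $n$ be a node whose level plus the modal depth of $\theta$ is at most $\ell_0$. Then $\theta$ holds at $\langle n,h\rangle$ iff $\theta$ belongs to the type of $h$.

*Proof.* Proceed by induction on $\theta$. Atoms and connectives are immediate. If $\theta$ begins with a modal operator, all blocks of $n$ are full, and the induction hypothesis applies to the arguments of $\theta$ throughout them.

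The case of $\Box$ holds because the plays at $n$ have exactly the types realized in $\mu(n)$. The cases of $[\alpha]$ and $K_\alpha$ follow from Lemma A.5. The case of $I_\alpha$ follows from (C4), since the least non-empty open set has exactly the types realized in $J_Q$.

Let $\theta$ be $\varphi\lhd^e_{\alpha,\psi}\chi$. Put $X=X_\psi$ if $e=\mathcal S$, and $X=X_\psi\cap R_n$ if $e=\mathcal O$. By the induction hypothesis, the relevant circumstances are those whose row lies in $X$.

If $X=\emptyset$, then $\theta$ is true iff no option meets $\|\varphi\|$, that is, iff $U^e_\alpha\neg\varphi$ holds on $\mu(n)$. By (Vac), (Nil) and (Mon), this is so iff $\theta$ holds on $\mu(n)$.

Now let $X\ne\emptyset$. Changing the mode of an option does not change the types that occur in it. By Lemma A.6(a), the truth condition for $\theta$ may therefore be restricted to options of mode $*$. These are compared as in Lemma A.6(b).

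*Subjective case.* Options of mode $*$ correspond to columns. Put $F=\{(n',a)\in T:K_\alpha\neg\varphi\notin a\}$. By Lemma A.5, the option with column $x$ meets $\|\varphi\|$ iff $f(x)\in F$, and it guarantees $\chi$ iff $f(x)\in A^\chi$. So $\theta$ is true iff

$$F\subseteq d^*_X(A^\chi)=d_X(A^\chi).$$

By (Or) and (Mon), this says that $\neg K_\alpha\neg\varphi\lhd^{\mathcal S}_\psi K_\alpha\chi$ holds on $Q$. By (Mon), that formula is equivalent to $\theta$.

*Objective case.* Put $F=\{(n,a)\in T_n:[\alpha]\neg\varphi\notin a\}$ and $A=A^{\chi,n}\cap T_n$. As before, $\theta$ holds on $\mu(n)$ iff $F\subseteq d_X(A)$. Also, $d_X(A)=d_X(A^{\chi,n})$. A column $x$ with $f(x)\in T_n$ has exactly one action of mode $*$ at $n$, and the type of $f(x)$ occurs in it.

Suppose that $F\subseteq d_X(A)$, and let $L$ be an action of mode $*$, with column $x$, that meets $\|\varphi\|$. Then $F\ne\emptyset$, so $A\ne\emptyset$. Either $f(x)\in F$ or $f(x)\notin T_n$, and in both cases $f(x)\in d_X(A)$. Lemma A.3(a) gives $y$ with $x<_X y$ and $f(y)\in A$. The action of $y$ at $n$ guarantees $\chi$ and dominates $L$. So $\theta$ is true.

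Suppose instead that $t\in F\setminus d_X(A^{\chi,n})$. Lemma A.3(b) gives a column $x\in f^{-1}(t)$ that is not dominated on $X$ by any column in $f^{-1}(A^{\chi,n})$. Its action at $n$ meets $\|\varphi\|$. Every action at $n$ that guarantees $\chi$ has its column in $f^{-1}(A^{\chi,n})$. So $\theta$ is false. ∎

By Lemma A.7, $\varphi_0$ holds at an index of the initial node. This proves Theorem 4.3(1).

### A.4 Model Size & Complexity

Put $z=|\varphi_0|+|Ags|$, and call a quantity *small* if it is at most $2^{\mathrm{poly}(z)}$. The number of types is small, and hence so is the size of each block. There are at most $z+1$ levels, so the number of nodes is small.

In a full block, each member of $\mathcal Z$ is the intersection of those sets $X_\psi$ and $R_n$ that include it, and at most $z+1$ of them do. So $\mathcal Z$ is small, and records have length at most $z+2$. The list used in Lemma A.3 is small too. Hence the tables, their entries, the number of plays and the values are all small. A satisfiable formula is consistent by Proposition 4.2, so Theorem 4.3(2) follows.

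To decide satisfiability, guess such a model and check it. Checking takes time polynomial in the sizes of the model and the formula, so the problem is in NEXPTIME.

For hardness I use two known facts. Satisfiability in $\mathbf{S5}\times\mathbf{S5}$ is NEXPTIME-hard [10]. This logic is determined both by the frames with two commuting equivalence relations and by the finite product frames [3]. In every model, the relations for $\Box$ and $K_\alpha$ commute. Conversely, a finite product frame becomes a model when one coordinate names the moment, the other names $\alpha$'s action and epistemic class, and all other agents have trivial choices. So the fragment with $\Box$ and $K_\alpha$ is $\mathbf{S5}\times\mathbf{S5}$. This proves Theorem 4.3(3). ∎

### A.5 One Agent, and the Original System

*Proof of Proposition 4.5(1).* With one agent, each node $n$ has a single row $r_n$. Modify the construction in three ways:

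- add $T$ at both ends of the list used in Lemma A.3;
- drop the modes;
- replace each node $n$ by two moments $(n,0)$ and $(n,1)$ in the same block, each with a copy of the plays at $n$, and give a play with column $x$ at $(n,s)$ the value $v(x,r_n,s)$.

Subjective dominance is again given by $\le_X$. So only the objective case of Lemma A.7 changes, where now $X=\{r_n\}$ and $\chi=\top$.

The undominated actions at $(n,s)$ are those of greatest value. Their columns $(i,\sigma,t)$ are those for which $i$ is last (if $s=0$) or first (if $s=1$), $\sigma$ begins with $X$, and $t$ has top rank. Since $A^i=T$, the points of top rank are those of $T\setminus d_X(T)$, and these lie in $T_n$. Thus no undominated action meets $\|\varphi\|$ iff $F\subseteq d_X(T)$, as required. Section A.4 applies unchanged. ∎

*Proof of Proposition 4.5(2).* In $\Lambda_R$, both oughts are normal operators. Writing $\odot^{\mathcal O}_\alpha$ for $\odot_\alpha$, the system proves (ConSO) and

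$$U^e_\alpha\theta\to\odot^e_\alpha\theta,\qquad\odot^e_\alpha\theta\to U^e_\alpha\odot^e_\alpha\theta,\qquad\odot^e_\alpha\theta\to\odot^e_\alpha B^e_\alpha\theta .$$

Run the construction on the MCSs of $\Lambda_R$, with $\top\in\Sigma$, and let $\mathcal X$ consist of $R$ and the sets $R_n$. Let $G$ be the set of points whose type is realized by a canonical $\odot^{\mathcal S}_\alpha$-successor of $Q$. Let $G_n$ be the set of points in $T_n$ whose type is realized by a canonical $\odot_\alpha$-successor of $\mu(n)$. By (ConSO), some MCS is a successor of both kinds, so $G\cap G_n\ne\emptyset$. Define

$$d_R(A)=T\setminus G\ \text{ if }G\subseteq A,\qquad d_{R_n}(A)=T\setminus G_n\ \text{ if }G\cap G_n\subseteq A,$$

and let both be empty otherwise.

(D1) is clear. (D2) and (D3) hold because the points added to $A$ lie outside the set whose inclusion is being tested. (D4) holds because its left side is empty.

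By the schemata above, $\odot^{\mathcal S}_\alpha\varphi$ holds on $Q$ iff every point whose type lacks $K_\alpha\varphi$ lies in $d_R(T)$. Likewise, $\odot_\alpha\varphi$ holds on $\mu(n)$ iff every point of $T_n$ whose type lacks $[\alpha]\varphi$ lies in $d_{R_n}(T_n)$. Finally, $T\setminus T_n\subseteq d_{R_n}(T_n)=d_{R_n}(T)$. These are the only facts about the operators that the truth lemma uses for $\psi=\chi=\top$, in either of its versions. ∎

### A.6 Information Alone

*Proof of Theorem 4.6.* Fix distinct agents $\alpha,\beta$ and $k\ge2$, and write $[k]=\{1,\dots,k\}$. Define a non-standard interpretation $\mathcal P_k$ on the pairs $(i,r)\in[k]^2$.

The operators $[\alpha]$ and $K_\alpha$ range over the pairs with the same $i$, and $[\beta]$ and $K_\beta$ over those with the same $r$. All other operators, except $\alpha$'s oughts, range over all pairs. An $\alpha$-condition $\psi$ then defines a set $X\subseteq[k]$ of second coordinates. Let $\odot^e_\alpha(\varphi\mid\psi)$ hold iff $\varphi$ holds at every $(i,r)$ with $i\ne|X|$.

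The valid schema (Con$_k$) fails in $\mathcal P_k$. To see this, let $\psi_i$ define $\{1,\dots,i\}$, and let $\varphi_i$ be false exactly where the first coordinate is $i$.

*Claim.* A valid formula $\theta$ with fewer than $k$ occurrences of ought operators holds throughout $\mathcal P_k$, under every valuation.

Fix a valuation. Let $\mathcal X$ consist of the non-empty sets defined by the conditions of $\alpha$'s oughts in $\theta$. Choose $j\in[k]$ that is not the size of any of them. Take as columns the pairs $(i,Z)$, where $i\in[k]$, $\emptyset\ne Z\subseteq[k]$, and either $i\ne|Z|$ or $i=j$. Put

$$v((i,Z),r)=\begin{cases}-|Z|&\text{if }r\in Z,\\-k-1&\text{if }r\notin Z\text{ and }i=j,\\-k-2&\text{otherwise.}\end{cases}$$

Let $X\in\mathcal X$. For $i\ne|X|$, the column $(i,X)$ is undominated on $X$. A column $(|X|,Z)$ has $Z\ne X$, and it is dominated on $X$: by $(j,Z)$ if $X\not\subseteq Z$, and by $(j,X)$ otherwise. So the first coordinates of the undominated columns are exactly the $i\ne|X|$.

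Build a model with one non-terminal moment. There $\alpha$ chooses a column $x$ and a bit $b$, $\beta$ chooses $r\in[k]$ and a bit $b'$, and the other agents have no choice. Epistemic classes are actions, topologies are trivial, and

$$\mathbf{Value}=(k+3)(b+b')+b(1-b')\,v(x,r).$$

On any non-empty set of circumstances, actions with bit $1$ strictly dominate those with bit $0$. Among the former, $\beta$'s actions tie, and $\alpha$'s are compared by $v$. Send each history to the pair $(i,r)$, where $x=(i,Z)$, and pull back the valuation. By induction, this surjection preserves the truth values of all subformulas of $\theta$. The claim follows.

Now take a finite set of valid schemata, and choose $k\ge2$ greater than the number of ought operators displayed in any of them. Given an instance and a valuation on $\mathcal P_k$, replace each formula substituted for a metavariable by a fresh atom with the same extension. Within a substituted condition, replace instead the arguments of its outermost modal operators. The result is an instance of the same schema, with the same extension and fewer than $k$ ought operators.

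By the claim, every instance therefore holds throughout $\mathcal P_k$. Both rules preserve this property, so some instance of (Con$_k$) is not derivable. ∎
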